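# Principal projections for principal support vector machines through a change of variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the reduction theorem of Pircalabelu and Artemiou (2022), according to which a principal support vector machine with a singular covariance matrix can be fitted on the span of the eigenvectors with non-zero eigenvalues. The component of the normal vector outside this span can be absorbed into the intercept without changing the objective function or any constraint. Lagrange multipliers, optimality conditions and convexity are therefore not needed. As a complement, we determine exactly when the reduction remains valid after the covariance matrix is replaced by a positive semidefinite estimator.

**MSC2020 subject classifications:** Primary 62H25; secondary 62H30.

**Keywords and phrases:** Sufficient dimension reduction, support vector machines, singular covariance matrix, principal projections.

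**Contents**

1. Introduction
2. The principal support vector machine problem
3. Using a change of variables for principal projections
4. Further theoretical results
5. Discussion

## 1. Introduction

Many statistical procedures are written in terms of the inverse of a covariance matrix. When the predictors satisfy exact linear relations, or when their number $p$ exceeds the sample size $n$, the population or the sample version of this inverse is unavailable. A common remedy is to work with the principal components of non-zero variance, and one must then show that nothing is lost by doing so.

This question arises in Sufficient Dimension Reduction (SDR). Given a response $Y$ and a predictor $\boldsymbol X\in\mathbb R^p$, one seeks a $p\times D$ matrix $\boldsymbol B$, with $D$ as small as possible, such that

$$Y\perp \boldsymbol X\mid \boldsymbol B^\top\boldsymbol X. \tag{1.1}$$

Methods for estimating the column space of $\boldsymbol B$ include sliced inverse regression (Li, 1991), its sparse version (Lin et al., 2019) and the Principal Support Vector Machine (PSVM) of Li et al. (2011). Shin et al. (2024) review the variants of PSVM obtained by changing the loss function.

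Pircalabelu and Artemiou (2022) extended PSVM to high dimensions. Their procedure rests on their Theorem 1, which states that the optimization can be restricted to the column space of $\boldsymbol\Sigma=\operatorname{var}(\boldsymbol X)$. This use of principal projections goes back to the minimum class variance machines of Zafeiriou et al. (2007); see also Panayides and Artemiou (2024) for the singular case of a least squares variant. The only proof of the PSVM theorem that we know of is the original one, which passes through the Lagrangian and a Karush-Kuhn-Tucker (KKT) condition.

In this note we prove the theorem by a substitution. The ingredients are not new. The splitting of the normal vector, and the classical fact that a null direction of $\boldsymbol\Sigma$ is constant on the data, both appear in the original proof. Discarding a component that the data cannot detect is also the idea behind representer theorems (Kimeldorf and Wahba, 1971; Schölkopf et al., 2001) and the reduction of ridge-penalized models in Hastie and Tibshirani (2004). Our contribution is to observe that moving the constant into the intercept makes the whole Lagrangian argument unnecessary.

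Section 2 fixes the notation. Section 3 contains the theorem, its complete proof and a comparison with the earlier arguments. Section 4 gives two complements, neither of which is used in that proof, and Section 5 discusses the scope of the results.

## 2. The principal support vector machine problem

Let $\boldsymbol X$ have mean $\boldsymbol m$ and covariance matrix $\boldsymbol\Sigma$, and let $(Y_i,\boldsymbol X_i)$, $i=1,\dots,n$, be a sample from the distribution of $(Y,\boldsymbol X)$. A cut-off point $q$ defines the labels $\tilde Y_i=1$ if $Y_i>q$ and $\tilde Y_i=-1$ otherwise. For a cost $c>0$, PSVM minimizes

$$\boldsymbol\psi^\top\boldsymbol\Sigma\boldsymbol\psi+\frac cn\sum_{i=1}^n\xi_i \tag{2.1}$$

over $(\boldsymbol\psi,t,\boldsymbol\xi)\in\mathbb R^p\times\mathbb R\times\mathbb R^n$, subject to

$$\tilde Y_i(\boldsymbol\psi^\top\boldsymbol X_i-t)\ge 1-\xi_i,\qquad \xi_i\ge0,\qquad i=1,\dots,n. \tag{2.2}$$

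We call this the *full problem*. It is problem (2.3) of Pircalabelu and Artemiou (2022), who take $\boldsymbol m=\boldsymbol 0$. We omit their slice index, since our statements hold for all label vectors at once.

Write $\mathcal A$ for the span of the eigenvectors of $\boldsymbol\Sigma$ with non-zero eigenvalues, so that $\mathcal A=\operatorname{col}(\boldsymbol\Sigma)$ and $\mathcal A^\perp=\ker(\boldsymbol\Sigma)$. The *restricted problem* is (2.1)–(2.2) with the additional requirement $\boldsymbol\psi\in\mathcal A$. Let $\boldsymbol Q$ be the orthogonal projection onto $\mathcal A^\perp$. For $\boldsymbol\psi\in\mathbb R^p$ we put $\boldsymbol s=\boldsymbol Q\boldsymbol\psi$ and $\boldsymbol u=\boldsymbol\psi-\boldsymbol s\in\mathcal A$.

## 3. Using a change of variables for principal projections

The following is Theorem 1 of Pircalabelu and Artemiou (2022), stated for an arbitrary mean and with the equivalence of the minimizers made explicit.

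**Theorem 1.** *Suppose that $\boldsymbol\Sigma=\operatorname{var}(\boldsymbol X)$ has rank $r<p$. With probability one, simultaneously for all label vectors and all $c>0$, the full and restricted problems have the same optimal value, and $(\boldsymbol\psi,t,\boldsymbol\xi)$ is a minimizer of the full problem if and only if $(\boldsymbol u,\,t-\boldsymbol s^\top\boldsymbol m,\,\boldsymbol\xi)$ is a minimizer of the restricted problem.*

*Proof.* Since $\boldsymbol\Sigma\boldsymbol Q=\boldsymbol 0$, we have $\mathrm E\|\boldsymbol Q(\boldsymbol X_i-\boldsymbol m)\|^2=\operatorname{tr}(\boldsymbol Q\boldsymbol\Sigma\boldsymbol Q)=0$. Thus, with probability one, $\boldsymbol Q\boldsymbol X_i=\boldsymbol Q\boldsymbol m$ for $i=1,\dots,n$. On this event, for all $\boldsymbol\psi$, $t$ and $i$,

$$\boldsymbol\psi^\top\boldsymbol\Sigma\boldsymbol\psi=\boldsymbol u^\top\boldsymbol\Sigma\boldsymbol u,\qquad \boldsymbol\psi^\top\boldsymbol X_i-t=\boldsymbol u^\top\boldsymbol X_i-(t-\boldsymbol s^\top\boldsymbol m). \tag{3.1}$$

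Hence the substitution $(\boldsymbol\psi,t,\boldsymbol\xi)\mapsto(\boldsymbol u,\,t-\boldsymbol s^\top\boldsymbol m,\,\boldsymbol\xi)$ changes neither (2.1) nor (2.2). It fixes every triple with $\boldsymbol\psi\in\mathcal A$, so it maps the full feasible set onto the restricted one. The two problems therefore take the same objective values, and a triple is optimal exactly when its image is. □

In particular, every minimizer of the restricted problem solves the full problem. When $\boldsymbol m=\boldsymbol 0$, the minimizers of the full problem are precisely the triples $(\boldsymbol u+\boldsymbol s,t,\boldsymbol\xi)$ in which $(\boldsymbol u,t,\boldsymbol\xi)$ solves the restricted problem and $\boldsymbol s\in\mathcal A^\perp$ is arbitrary.

For computation one uses coordinates on $\mathcal A$. Let the columns of the $p\times r$ matrix $\boldsymbol P$ be orthonormal eigenvectors of $\boldsymbol\Sigma$ with eigenvalues $\tau_1,\dots,\tau_r>0$. Put $\boldsymbol X_i^\dagger=\boldsymbol P^\top\boldsymbol X_i$ and $\boldsymbol\Sigma^\dagger=\boldsymbol P^\top\boldsymbol\Sigma\boldsymbol P=\operatorname{diag}(\tau_1,\dots,\tau_r)$. We then recover Corollary 1 of the same paper.

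**Corollary 1.** *With probability one, $(\boldsymbol\psi,t,\boldsymbol\xi)$ solves the full problem if and only if $(\boldsymbol w,b,\boldsymbol\xi)=(\boldsymbol P^\top\boldsymbol\psi,\,t-\boldsymbol s^\top\boldsymbol m,\,\boldsymbol\xi)$ solves*

$$\min_{\boldsymbol w,b,\boldsymbol\xi}\ \boldsymbol w^\top\boldsymbol\Sigma^\dagger\boldsymbol w+\frac cn\sum_{i=1}^n\xi_i\quad\text{subject to}\quad \tilde Y_i(\boldsymbol w^\top\boldsymbol X_i^\dagger-b)\ge1-\xi_i,\ \ \xi_i\ge0\ \text{ for all } i. \tag{3.2}$$

*Proof.* The map $\boldsymbol w\mapsto\boldsymbol P\boldsymbol w$ is a bijection from $\mathbb R^r$ to $\mathcal A$ that identifies (3.2) with the restricted problem, and $\boldsymbol u=\boldsymbol P\boldsymbol P^\top\boldsymbol\psi$. Now apply Theorem 1. □

It remains to explain what has been simplified. The original proof keeps $t$ fixed, so the constant $\kappa=\boldsymbol s^\top\boldsymbol X_i$ stays in every margin constraint. To remove it, that proof takes the Lagrangian, with its $2n$ multipliers, and rearranges it to isolate the term $\kappa\sum_i\alpha_i\tilde Y_i$. It cancels this term with the KKT condition $\sum_i\alpha_i\tilde Y_i=0$. Returning from the Lagrangian to the minimizers then relies on the optimality theory of convex programs. The second identity in (3.1) replaces all of these steps. The KKT condition in question comes from differentiating in $t$, so it was only expressing the freedom to shift the intercept.

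The usual representer argument also involves a step that is absent here. It projects onto the span of the data and then shows, by the Pythagorean theorem and the monotonicity of the penalty in $\|\boldsymbol\psi\|$, that the penalty does not increase. The penalty in (2.1) is not a function of $\|\boldsymbol\psi\|$, and that projection can increase it. Projection onto $\mathcal A$ leaves it unchanged, so no inequality is needed and both directions of the equivalence follow together.

## 4. Further theoretical results

Theorem 1 shows that the optimal normal vector of the full problem cannot be unique when $r<p$. The next result gives the sense in which one may still speak of *the* minimizer.

**Proposition 1.** *For any data, labels and $c>0$, the restricted problem has a minimizer, and all its minimizers have the same normal vector $\boldsymbol u^*$. Consequently, with probability one, the optimal normal vectors of the full problem form the set $\boldsymbol u^*+\mathcal A^\perp$.*

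*Proof.* Write the restricted problem as (3.2). Minimizing over $\boldsymbol\xi$ leaves the continuous, non-negative function

$$F(\boldsymbol w,b)=\boldsymbol w^\top\boldsymbol\Sigma^\dagger\boldsymbol w+\frac cn\sum_{i=1}^n\max\{0,\,1-\tilde Y_i(\boldsymbol w^\top\boldsymbol X_i^\dagger-b)\}.$$

If all labels equal $y$, then $F(\boldsymbol 0,-y)=0$ is the minimum. Otherwise consider the non-empty closed set $\{F\le F(\boldsymbol 0,0)\}$. On this set $\boldsymbol w$ is bounded, because $\boldsymbol\Sigma^\dagger$ is positive definite. A term with $\tilde Y_i=1$ then bounds $b$ from above, and a term with $\tilde Y_i=-1$ bounds it from below. The set is compact, so the minimum is attained.

The quadratic term is strictly convex in $\boldsymbol w$ and the sum is convex in $(\boldsymbol w,b)$. Two minimizers with different $\boldsymbol w$ would thus have a midpoint with a smaller value, which is impossible. The last assertion follows from Theorem 1. □

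In practice $\boldsymbol\Sigma$ is estimated. Fix points $\boldsymbol x_1,\dots,\boldsymbol x_n$ with average $\bar{\boldsymbol x}$, a cost $c>0$ and a symmetric positive semidefinite matrix $\boldsymbol M$. Define the full and restricted problems, as well as $\mathcal A$ and $\boldsymbol Q$, with $\boldsymbol M$ in place of $\boldsymbol\Sigma$.

**Proposition 2.** *The two problems have the same optimal value for every label vector if and only if*

$$\boldsymbol x_i-\bar{\boldsymbol x}\in\operatorname{col}(\boldsymbol M),\qquad i=1,\dots,n. \tag{4.1}$$

*In that case their minimizers correspond as in Theorem 1, with $\boldsymbol m=\bar{\boldsymbol x}$.*

*Proof.* Condition (4.1) says that $\boldsymbol Q\boldsymbol x_i=\boldsymbol Q\bar{\boldsymbol x}$ for all $i$. Together with $\boldsymbol M\boldsymbol Q=\boldsymbol 0$ this gives (3.1), and the rest of the proof of Theorem 1 applies unchanged.

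Suppose instead that $\boldsymbol s=\boldsymbol Q(\boldsymbol x_j-\bar{\boldsymbol x})\ne\boldsymbol 0$ for some $j$. Since $\boldsymbol s^\top(\boldsymbol x_j-\bar{\boldsymbol x})=\|\boldsymbol s\|^2>0$, the numbers $z_i=\boldsymbol s^\top\boldsymbol x_i$ are not all equal. Choose $\theta$ between their minimum and maximum and different from each of them. Set $\tilde Y_i=\operatorname{sign}(z_i-\theta)$ and $\delta=\min_i|z_i-\theta|>0$. The triple $(\boldsymbol s/\delta,\theta/\delta,\boldsymbol 0)$ is feasible for the full problem and has value zero.

The restricted problem attains its minimum, by the existence argument in Proposition 1, which applies to any positive semidefinite matrix. A value of zero would force $\boldsymbol u=\boldsymbol 0$ and $\boldsymbol\xi=\boldsymbol 0$. As both labels occur, (2.2) would then require both $-t\ge1$ and $t\ge1$. The restricted optimal value is therefore positive. □

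The sample covariance matrix $\boldsymbol S=n^{-1}\sum_i(\boldsymbol x_i-\bar{\boldsymbol x})(\boldsymbol x_i-\bar{\boldsymbol x})^\top$ always satisfies (4.1), because its column space is the span of the centred observations. The thresholded estimator of Bickel and Levina (2008), which Pircalabelu and Artemiou (2022) recommend, can violate (4.1) even when it is positive semidefinite. For example, take

$$\boldsymbol S=\begin{pmatrix}1&1&1/2\\1&2&1\\1/2&1&1\end{pmatrix},\qquad \boldsymbol M=\begin{pmatrix}1&1&0\\1&2&1\\0&1&1\end{pmatrix}.$$

The leading principal minors of $\boldsymbol S$ are $1$, $1$ and $1/2$, so it is positive definite. It is the sample covariance matrix of the six columns of $\pm\sqrt3\,\boldsymbol S^{1/2}$, which have average zero and span $\mathbb R^3$. Thresholding at level $3/4$ gives $\boldsymbol M$, whose quadratic form $(v_1+v_2)^2+(v_2+v_3)^2$ has rank two. Thus (4.1) fails. This does not conflict with Theorem 1, which concerns the true covariance matrix.

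## 5. Discussion

The principal projection step of PSVM follows from the two identities in (3.1). The proof of Theorem 1 uses neither the independence of the observations nor the form of the loss. It applies equally to any problem, convex or not, in which $(\boldsymbol\psi,t)$ enters only through $\boldsymbol\psi^\top\boldsymbol\Sigma\boldsymbol\psi$ and the scores $\boldsymbol\psi^\top\boldsymbol X_i-t$. This covers the logistic, least squares, $L_q$ and weighted losses reviewed in Shin et al. (2024).

An $\ell_1$ penalty on $\boldsymbol\psi$ is not of this form, since it is in general changed by projection onto $\mathcal A$. The error bounds and tests that Pircalabelu and Artemiou (2022) develop for their subsequent Lasso step are separate from the reduction theorem, and we make no claim about them.
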